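# Optimal Expected-Error Stability and the Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected-Error Stability measures how much the risk of a learning algorithm moves when one of its $n$ training points is deleted. We ask how small it can be in binary classification, for an algorithm with expected excess error at most $\alpha$ over a class of VC dimension $d$. The input space is countable, classifiers may be randomized and improper, and $C\sqrt{d/n}\le\alpha\le 1/64$. Over all distributions, the optimal order is $1/(n\log(\alpha\sqrt{n/d}))$. Over distributions on which the best error in the class is at most $1/4$, the answer depends on online learnability. For fixed $\alpha$ and large $n$, it is $L/(\alpha n^{3/2})$, up to absolute constants, if the Littlestone dimension $L\ge2$ is finite. It is $n^{-5/4}$, up to a factor of order $d^{1/4}$, if $L$ is infinite. The smallest possible fluctuation of the risk therefore determines the Littlestone dimension up to a constant factor.

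*Keywords:* Stability; lower bounds; variance of the risk; Littlestone dimension.

## 1. Introduction

Let $\mathcal X$ be a countable set, and let $\mu$ be an unknown probability measure on $\mathcal Z=\mathcal X\times\{-1,1\}$. A predictor is a function $f:\mathcal X\to[-1,1]$, and its loss at $z=(x,y)$ is $|f(x)-y|/2$. This is the misclassification probability of the rule that answers $1$ with probability $(1+f(x))/2$. For $\pm1$-valued $f$ it is the zero-one loss.

An algorithm $\mathcal A$ turns an i.i.d. sample $S=(z_1,\dots,z_n)$ into a predictor $\mathcal A(S)$, whose *expected error* is
$$I_{\exp}(S)=\frac12\int|\mathcal A(S;x)-y|\,d\mu(z).$$
Rakhlin, Mukherjee and Poggio [19, Definition 3.5] measure the sensitivity of this number as follows.

**Definition 1.1.** The Expected-Error Stability of a symmetric algorithm is given by
$$\beta_{\exp}^2(n)=\mathbb E\,|I_{\exp}(z_1,\dots,z_n)-I_{\exp}(z_2,\dots,z_n)|^2 .$$

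They prove that the generalization gap has variance at most $2n(\beta_{\exp}^2+\beta_{\rm emp}^2)$, where $\beta_{\rm emp}$ is the same quantity for the empirical error [19, Theorem 3.6]. They also ask how algorithms can be stabilized, and what this costs in fit. A constant algorithm has $\beta_{\exp}=0$, so a lower bound must assume that the algorithm learns.

Fix a class $\mathcal H\subset\{-1,1\}^{\mathcal X}$ of VC dimension $1\le d<\infty$. Let $\mathrm{opt}(\mu)$ be the infimum of the errors of its members. Call $\mathcal A$ *$\alpha$-accurate* on a family $\mathcal P$ if $\mathbb EI_{\exp}(z_1,\dots,z_n)\le \mathrm{opt}(\mu)+\alpha$ for all $\mu\in\mathcal P$.

**Definition 1.2.** The optimal stability is
$$\beta^*(n,\alpha,\mathcal P)=\inf_{\mathcal A}\ \sup_{\mu\in\mathcal P}\beta_{\exp}(n),$$
where $\mathcal A$ ranges over symmetric algorithms that are $\alpha$-accurate on $\mathcal P$. The algorithm may depend on $\mathcal H$, $n$, $\alpha$ and $\mathcal P$.

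**Our aim is to find the order of $\beta^*$.** We consider the family $\mathcal P_{\rm all}$ of all distributions and the family $\mathcal P_{1/4}=\{\mu:\mathrm{opt}(\mu)\le1/4\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Throughout, we assume
$$C_*\sqrt{d/n}\le\alpha\le 1/64,\tag{1.1}$$
where $C_*$ is a sufficiently large absolute constant. The left end of this range is the minimax rate of learning.

The *Littlestone dimension* $L$ of $\mathcal H$ is the supremum of the depths of complete binary trees, with points of $\mathcal X$ at the internal nodes and labels $\pm1$ on the two outgoing edges, in which every branch is consistent with some $h\in\mathcal H$. It satisfies $L\ge d$ and is finite exactly when $\mathcal H$ is learnable online [15]. Thresholds on $\mathbb Q$ have $d=1$ and $L=\infty$.

**Theorem 1.3.** *Assume (1.1) and $2\le L\le\infty$. Then*
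$$\frac{\sqrt d}{\alpha n^{3/2}}+\min\Big\{\frac{L}{\alpha n^{3/2}},\frac1{n^{5/4}}\Big\}\ \lesssim\ \beta^*(n,\alpha,\mathcal P_{1/4})\ \lesssim\ \frac{\sqrt d}{\alpha n^{3/2}}+\min\Big\{\frac{L}{\alpha n^{3/2}},\frac{d^{1/4}}{n^{5/4}}\Big\}.$$
*For affine halfspaces in $\mathbb Q^{d-1}$, $d\geq2$, the right-hand side is also a lower bound, up to an absolute constant.*

Letting $n$ grow gives a dichotomy.

**Corollary 1.4.** *Fix $0<\alpha\le1/64$ and a VC class with $L\ge2$. For all sufficiently large $n$,*
$$\beta^*(n,\alpha,\mathcal P_{1/4})\asymp \frac{L}{\alpha\,n^{3/2}}\quad\text{if }L<\infty,$$
$$n^{-5/4}\lesssim\beta^*(n,\alpha,\mathcal P_{1/4})\lesssim d^{1/4}n^{-5/4}\quad\text{if }L=\infty .$$

The distinction disappears when the labels may be arbitrarily close to pure noise.

**Theorem 1.5.** *Under (1.1), for every class of VC dimension $d$,*
$$\beta^*(n,\alpha,\mathcal P_{\rm all})\asymp\frac1{n\log(\alpha\sqrt{n/d})}.$$

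In particular, every VC class has a rate-optimal algorithm with $\beta_{\exp}\lesssim1/n$, with no dependence on $d$. Over $\mathcal P_{\rm all}$, giving up accuracy gains only a logarithm, so the worst-case value of the bound in [19, Theorem 3.6] is at least of order $1/(n\log^2n)$ for every $\alpha$-accurate algorithm. After multiplication by $\sqrt n$, all the rates above hold for the standard deviation of $I_{\exp}$ in place of $\beta_{\exp}$.

Section 2 discusses earlier work and the ideas of the proofs. Section 3 reduces the problem to the variance of the expected error. Lower bounds are proved in Sec. 4 and upper bounds in Sec. 5. Section 6 lists what remains open.

## 2. Earlier Work and Motivation

Kearns and Ron [13] introduced error stability and derived it for Empirical Risk Minimization (ERM) from uniform convergence. It is one of the three conditions that Mukherjee *et al.* [17] showed to be jointly sufficient for generalization. Caponnetto and Rakhlin [7] proved, under entropy and Gaussian approximation assumptions, that the expected errors of almost-minimizers approach one another faster than $n^{-1/2}$.

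Other upper bounds follow from stability of the predictions. Dagan and Feldman [9] showed that the best Uniform Stability [5] of an $\alpha$-accurate algorithm is $d/(n\alpha)$, up to logarithms. Soloff, Barber and Willett [20] showed that averaging over subsamples stabilizes any bounded algorithm. Averaging ERM in this way gives $\beta_{\exp}\lesssim\sqrt d/n$ (apply Lemma 3.1). None of these bounds decays faster than $1/n$.

The lower bounds of [9], and those of Chakraborty, Luo and Barber [8] for estimation, concern the movement of the output. They do not apply to $\beta_{\exp}$, because a predictor can move while its risk stays fixed. We know of no earlier lower bound on $\beta_{\exp}$ that holds for all accurate algorithms.

Finite Littlestone dimension is known to characterize private learning and several related notions of stability [2, 16]. Those notions constrain the law of the whole output hypothesis. The privacy lower bound in [2] uses Ramsey theory and grows as the iterated logarithm of $L$. Here the constraint concerns one real number, and the dependence on $L$ is linear.

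The following picture guides the proofs. The error of a predictor depends on $\mu$ only through the signed measure $\theta(x)=\mu(x,1)-\mu(x,-1)$. If the risk has very small variance, its mean must be nearly a function of $\theta$ alone. The mean must also be smooth along any coordinate on which the marginal of $x$ has a heavy noisy atom. That atom can be moved without changing $\theta$, so the mean is approximately smooth along every coordinate. A smooth approximation to $\sup_h\sum_x\theta(x)h(x)$ is a potential for online learning, and a deep Littlestone tree rules out such a potential.

Several tools are borrowed. The lower bounds use the Cramér–Rao inequality and its second-order version [4], together with a random descent of a tree as in online lower bounds [3]. The smooth potential in Sec. 5.1 follows Pisier's renorming method [18], used in online learning in [21], and relies on the optimal regret theorem of Alon *et al.* [1]. That curvature and stability lead to fast rates is familiar from [12, 14]. The correction in Sec. 5.2 is an influence-function adjustment of the kind used in semiparametric statistics.

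## 3. From Stability to Variance

For $\theta\in\ell_1(\mathcal X)$ write $|\theta|_1$ for its norm, and set
$$\langle\theta,f\rangle=\sum_x\theta(x)f(x),\qquad \|\theta\|_{\mathcal H}=\sup_{h\in\mathcal H}|\langle\theta,h\rangle|.$$
Let $\theta_\mu(x)=\mu(x,1)-\mu(x,-1)$. For a sample $S$, let $\mu_S$ be its empirical measure and $\theta_S=\theta_{\mu_S}$. We work with the correlations
$$W=\langle\theta_\mu,\mathcal A(S)\rangle=1-2I_{\exp}(S),\qquad \Gamma=\sup_{h\in\mathcal H}\langle\theta_\mu,h\rangle=1-2\,\mathrm{opt}(\mu).$$
Accuracy then means $\mathbb EW\ge\Gamma-2\alpha$. We write $\mathrm{sd}$ for standard deviation and $\|\cdot\|_p$ for the $L_p$ norm of a random variable.

We recall Hoeffding's decomposition [11]. Let $U_N$ be a U-statistic of $N$ points with a symmetric kernel of order $m$. Then $U_N-\mathbb EU_N$ is a sum of orthogonal terms of orders $j=1,\dots,m$, with variances
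$$v_j\binom mj\Big/\binom Nj\le v_j(m/N)^j.\tag{3.1}$$
The numbers $v_j\ge0$ do not depend on $N$, and they sum to the variance of the kernel.

**Lemma 3.1.**

(a) *Every symmetric algorithm satisfies $\mathrm{sd}(I_{\exp})\le\sqrt n\,\beta_{\exp}(n)$.*

(b) *Let $\mathcal B$ be any algorithm on $m\le(n-1)/2$ points. There is a symmetric algorithm which, for every $\mu$, has the same mean error as $\mathcal B$ and satisfies $\sqrt n\,\beta_{\exp}(n)\le\mathrm{sd}(I_{\exp}^{\mathcal B})$.*

**Proof.** Part (a) is the Efron–Stein inequality [19, Theorem 3.3].

For (b), average $\mathcal B$ over all ordered $m$-tuples of distinct sample indices. The loss is affine in the predictor, so the expected error of the average is a U-statistic $U_n$. Its symmetrized kernel has variance at most $\mathrm{var}(I^{\mathcal B}_{\exp})$. Since $U_n$ is the average of its $n$ leave-one-out versions, $\mathbb EU_nU_{n-1}=\mathbb EU_n^2$. By (3.1),
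$$\beta^2_{\exp}(n)=\mathrm{var}\,U_{n-1}-\mathrm{var}\,U_n=\sum_jv_j\,\frac jn\,\frac{\binom mj}{\binom{n-1}j}\le\frac1n\sum_jj2^{-j}v_j\le\frac{\mathrm{var}(I_{\exp}^{\mathcal B})}n.\qquad\square$$

## 4. Bounding the Variance from Below

In this section the algorithm need not be symmetric, and all distributions have finite support. For a probability measure $\nu$ on $\mathcal X$ with $\nu\ge|\theta|$ pointwise, put
$$\mu[\theta,\nu](x,y)=\tfrac12\big(\nu(x)+y\theta(x)\big).$$
Let $r(\theta,\nu)$ be the value of $\mathbb EW$ under this distribution. Whether $\mu[\theta,\nu]$ belongs to $\mathcal P_{1/4}$ depends only on $\theta$. In Secs. 4.1–4.3 we set
$$s=\sup_{\mu\in\mathcal P_{1/4}}\mathrm{sd}(W).$$

### 4.1. *Moving the marginal*

**Lemma 4.1.** *If $\mu[\theta,\nu_0]$ and $\mu[\theta,\nu_1]$ belong to $\mathcal P_{1/4}$, then*
$$|r(\theta,\nu_1)-r(\theta,\nu_0)|\le\pi s\sqrt n .$$

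**Proof.** Call the two distributions $\mu_0,\mu_1$, and let $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$. All these mixtures have the same $\theta$. Hence they lie in $\mathcal P_{1/4}$, and $W$ is the same function of $S$ for all of them.

For $0<\lambda<1$, the score $\psi=(\mu_1-\mu_0)/\mu_\lambda$ has mean zero and takes values in $[-1/(1-\lambda),1/\lambda]$. Its variance is therefore at most $1/(\lambda(1-\lambda))$, and
$$\Big|\frac d{d\lambda}\mathbb E_{\mu_\lambda}W\Big|=\Big|\mathrm{cov}\Big(W,\sum_i\psi(z_i)\Big)\Big|\le\frac{s\sqrt n}{\sqrt{\lambda(1-\lambda)}}.$$
Integrate over $\lambda$. $\square$

### 4.2. *Moving the labels*

Let $|\theta|_1\le5/8$, and let $x_1,\dots,x_k$ be distinct points outside the support of $\theta$. For $0<w\le1/8$ and $u\in[-w,w]^k$, define
$$\nu=|\theta|+\frac{1-|\theta|_1}{k}\sum_j\delta_{x_j},\qquad\theta^u=\theta+\frac1k\sum_ju_j\delta_{x_j},\qquad\mu_u=\mu[\theta^u,\nu].\tag{4.1}$$

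**Lemma 4.2.** *Suppose that every $\mu_u$ belongs to $\mathcal P_{1/4}$. If $U$ is uniform on $[-1,1]^k$, then*
$$\mathbb E\,r(\theta^{wU},\nu)-r(\theta,\nu)\le4sw\sqrt n+\frac{3snw^2}{2\sqrt k}.$$

**Proof.** We separate the test distribution from the training distribution by setting
$$F(u,v)=\mathbb E_{S\sim\mu_v^n}\langle\theta^u,\mathcal A(S)\rangle .$$
This polynomial is affine in $u$, and $r(\theta^u,\nu)=F(u,u)$. Let $G_j(u)$, $D_j(u)$ and $Q_j(u)$ be the values at $(u,u)$ of $\partial_{u_j}F$, $\partial_{v_j}F$ and $\partial^2_{v_j}F$. Since $\partial_{u_j}^2F=0$,
$$\partial_j(G_j-D_j)=-Q_j .$$
Integration by parts gives $\mathbb EU_j\phi(U)=\frac12\mathbb E(1-U_j^2)\partial_j\phi(U)$ for every polynomial $\phi$. Hence, for $0\le\lambda\le w$,
$$\begin{aligned}\frac d{d\lambda}\mathbb EF(\lambda U,\lambda U)&=\mathbb E\sum_jU_j(G_j+D_j)(\lambda U)\\&=2\,\mathbb E\sum_jU_jD_j(\lambda U)-\frac\lambda2\,\mathbb E\sum_j(1-U_j^2)Q_j(\lambda U).\end{aligned}\tag{4.2}$$

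Only derivatives in the training distribution remain, and these are covariances with $W$. Fix $u$ and let
$$\psi_j(x,y)=\frac{y\,\mathbf 1\{x=x_j\}}{2k\,\mu_u(x,y)}.$$
Under $\mu_u$ these functions are centered and orthogonal. Since $\mu_u(x_j,\pm1)\ge1/(8k)$, we have $\mathbb E\psi_j^2\le4/k$. As $\mu_v$ is affine in $v$,
$$D_j(u)=\mathrm{cov}\Big(W,\sum_i\psi_j(z_i)\Big),\qquad Q_j(u)=\mathrm{cov}\Big(W,\sum_{i\ne i'}\psi_j(z_i)\psi_j(z_{i'})\Big).$$
The single sums are orthogonal for different $j$ and have variance at most $4n/k$. The double sums are also orthogonal for different $j$ and have variance at most $32n^2/k^2$. By Cauchy–Schwarz, for any $c_j\in[-1,1]$,
$$\Big|\sum_jc_jD_j(u)\Big|\le2s\sqrt n,\qquad\Big|\sum_jc_jQ_j(u)\Big|\le\frac{6sn}{\sqrt k}.$$
Insert these bounds in (4.2) and integrate from $0$ to $w$. $\square$

### 4.3. *Descending a tree*

One definition covers both VC and Littlestone shattering.

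**Definition 4.3.** A *$(k,T)$-tree* for $\mathcal H$ consists of a labeled point $(x_0,y_0)$ and, for each $1\le t\le T$, points $x_{t,1},\dots,x_{t,k}$ that depend on sign vectors $\varepsilon_1,\dots,\varepsilon_{t-1}\in\{-1,1\}^k$. For every choice of $\varepsilon_1,\dots,\varepsilon_T$, some $h\in\mathcal H$ must satisfy $h(x_0)=y_0$ and $h(x_{t,j})=\varepsilon_{t,j}$ for all $t,j$.

The points along a branch, including $x_0$, are distinct. Otherwise some choice of signs would give one point both labels.

**Theorem 4.4.** *If $\mathcal H$ has a $(k,T)$-tree, then every algorithm that is $\alpha$-accurate on $\mathcal P_{1/4}$ satisfies*
$$\sup_{\mu\in\mathcal P_{1/4}}\mathrm{sd}(I_{\exp})\ \ge\ \Big(32\sqrt n+\frac{96\,n\alpha}{T\sqrt k}+\frac{\pi(T-1)\sqrt n}{\alpha}\Big)^{-1}.$$

**Proof.** Put $w=8\alpha/T$, so that $Tw\le1/8$. Let $U_{t,j}$ be independent and uniform on $[-1,1]$, and descend the tree according to their signs. Define
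$$\theta_0=\tfrac12y_0\delta_{x_0},\qquad\theta_t=\theta_{t-1}+\frac wk\sum_jU_{t,j}\,\delta_{x_{t,j}}.$$
For all values of the $U_{t,j}$, some member of $\mathcal H$ agrees with the signs of $\theta_t$ on its support. Therefore
$$\sup_h\langle\theta_t,h\rangle=|\theta_t|_1\in[1/2,5/8],$$
and every distribution with signed measure $\theta_t$ lies in $\mathcal P_{1/4}$.

Let $\nu_t$ be the marginal in (4.1) built from $\theta_{t-1}$ and $x_{t,1},\dots,x_{t,k}$. We have $r(\theta_0,\nu_1)\le|\theta_0|_1=1/2$, while accuracy gives
$$\mathbb E\,r(\theta_T,\nu_T)\ge\mathbb E|\theta_T|_1-2\alpha=\tfrac12+2\alpha .$$
Consequently,
$$2\alpha\le\sum_{t=1}^T\mathbb E\big[r(\theta_t,\nu_t)-r(\theta_{t-1},\nu_t)\big]+\sum_{t=1}^{T-1}\mathbb E\big[r(\theta_t,\nu_{t+1})-r(\theta_t,\nu_t)\big].$$
Apply Lemma 4.2 to each term of the first sum, conditionally on the earlier levels. Apply Lemma 4.1 to each term of the second. This yields
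$$2\alpha\le s\Big(32\alpha\sqrt n+\frac{96n\alpha^2}{T\sqrt k}+\pi(T-1)\sqrt n\Big).$$
The supremum in the theorem equals $s/2$. $\square$

**Proof of the lower bounds in Theorem 1.3.** A Littlestone tree of depth $T+1$ gives a $(1,T)$-tree, by fixing the label of its root. A shattered set of size $d\ge2$ gives a $(d-1,1)$-tree. As $L\ge2$, there is always a $(k,1)$-tree with $k\ge d/2$. Theorem 4.4 and (1.1) give
$$\sup_\mu\mathrm{sd}(I_{\exp})\gtrsim\frac{\sqrt d}{n\alpha}.$$

Next, suppose that $k\le n$ and that $(k,T)$-trees exist for all integers $1\le T\le T_0$, where $T_0$ may be infinite. Take $T=\min\{T_0,\lceil\alpha(n/k)^{1/4}\rceil\}$. Both $\sqrt n$ and $(T-1)\sqrt n/\alpha$ are at most $n^{3/4}k^{-1/4}$, so
$$\sup_\mu\mathrm{sd}(I_{\exp})\gtrsim\min\Big\{\frac{T_0\sqrt k}{n\alpha},\frac{k^{1/4}}{n^{3/4}}\Big\}.\tag{4.3}$$
The choice $k=1$, $T_0=L-1$ gives the second term of the lower bound.

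For halfspaces in $\mathbb Q^k$, $k=d-1$, consider $h(x)=\mathrm{sign}(\sum_jx_j/a_j-1)$ with $a_j\in(1,2)$. These functions label the origin $-1$ and act as independent thresholds on the $k$ coordinate axes. Bisecting on all axes at once gives a $(k,T)$-tree for every $T$, so (4.3) applies with $T_0=\infty$.

Lemma 3.1(a) converts each of these bounds into the claimed bound on $\beta^*$. $\square$

### 4.4. *Distributions close to pure noise*

**Proof of the lower bound in Theorem 1.5.** Now let $s$ be the supremum of $\mathrm{sd}(W)$ over all distributions. Take a shattered set $x_1,\dots,x_d$ and a uniformly random $\varepsilon\in\{-1,1\}^d$. For $0<t\le1/2$, let $\mu(x_j,y)=(1+ty\varepsilon_j)/(2d)$, and put
$$G(t)=\mathbb E_\varepsilon\mathbb E_S\,\frac1d\sum_j\varepsilon_j\mathcal A(S;x_j).$$
The inner average equals $W/t$, and $\Gamma=t$. Accuracy therefore gives $G(4\alpha)\ge1/2$.

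Changing one $\varepsilon_j$ changes the law of $S$ by at most $3nt^2/d$ in Kullback–Leibler divergence. By Pinsker's inequality, $G(t)\le t\sqrt{3n/(2d)}$. This is at most $1/4$ at $t=\frac15\sqrt{d/n}$.

For fixed $\varepsilon$, the Fisher information of $S$ about $t$ is $n/(1-t^2)$. Hence $|G'(t)|\le2s\sqrt n/t$, and integration gives
$$\tfrac14\le2s\sqrt n\,\log\big(20\alpha\sqrt{n/d}\big).$$
Lemma 3.1(a) completes the proof. $\square$

## 5. Bounding the Variance from Above

Put $N=\lfloor(n-1)/4\rfloor$, so that $N\asymp n$. By Lemma 3.1(b), it suffices to construct accurate algorithms on $N$ or $2N$ points for which $W$ has small variance. The constants hidden in $\lesssim$ below do not depend on $C_*$.

We use the following maximal inequality for VC classes [22, Theorems 2.6.4 and 2.14.1]. There is an absolute constant $C_0\ge1$ such that, for every bounded $g:\mathcal Z\to\mathbb R$ and an i.i.d. sample $R$ of size $m$,
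$$\Big\|\sup_{h\in\mathcal H}\big|(\mu_R-\mu)(gh)\big|\Big\|_2\le C_0\|g\|_{L_2(\mu)}\sqrt{d/m}.\tag{5.1}$$

### 5.1. *Classes of finite Littlestone dimension*

The algorithm will be ERM over a slightly rounded version of the symmetric convex hull of $\mathcal H$. We first construct the rounding.

A *walk* is a finite sum $M=\sum_{t\le T}\varepsilon_tw_t\delta_{x_t}$. Here the $\varepsilon_t$ are independent fair signs, and $w_t\ge0$ and $x_t$ are functions of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Let $V(M)=\mathbb E\sum_tw_t^2$. The sequential Rademacher bound of Alon *et al.* [1] states that, when all $w_t$ equal $1$,
$$\mathbb E\|M\|_{\mathcal H}\le C_1\sqrt{LT},\tag{5.2}$$
with an absolute constant $C_1\geq1$. The usual statement has no absolute value inside the supremum. Comparing with one fixed $h$ and reversing the signs gives the form above.

**Lemma 5.1.** *Every walk satisfies $\mathbb E\|M\|_{\mathcal H}\le3C_1\sqrt{L\,V(M)}$.*

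**Proof.** By continuity and homogeneity, we may assume that the weights are positive integers and that $V=V(M)\ge1$. Replace step $t$ by a simple random walk on the coordinate $x_t$, run until its displacement is $\pm w_t$. This represents $M$ as a walk with unit steps, stopped at a time $\tau$ with $\mathbb E\tau=V$. Continue that walk arbitrarily after $\tau$.

Divide time into blocks of length $b=\lceil V\rceil$. Consider a block that starts before $\tau$. Given the past, its stopped increment has expected seminorm at most $C_1\sqrt{Lb}$, by (5.2) and optional stopping for submartingales. The expected number of such blocks is at most $1+V/b\le2$. Hence $\mathbb E\|M\|_{\mathcal H}\le2C_1\sqrt{2LV}$. $\square$

**Lemma 5.2.** *Let $K=9C_1^2L/(4\alpha)$. There is a convex $1$-Lipschitz function $\rho$ on $\ell_1(\mathcal X)$, with gradient $g_\theta:\mathcal X\to[-1,1]$, such that*
$$\|\theta\|_{\mathcal H}\le\rho(\theta)\le\|\theta\|_{\mathcal H}+\alpha,\qquad\|g_\theta-g_{\theta'}\|_\infty\le8K|\theta-\theta'|_1 .$$

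**Proof.** Take the supremum over all walks in
$$\rho(\theta)=\sup_M\big\{\mathbb E\|\theta+M\|_{\mathcal H}-K\,V(M)\big\}.$$
The zero walk gives the lower bound on $\rho$, and Lemma 5.1 gives the upper bound. As a supremum of convex $1$-Lipschitz functions, $\rho$ has both properties.

A walk may begin with the step $\pm w\delta_x$ and then continue almost optimally. Thus
$$\rho(\theta+w\delta_x)+\rho(\theta-w\delta_x)\le2\rho(\theta)+2Kw^2 .$$
Together with convexity, this shows that the partial derivative $g_\theta(x)$ exists and that
$$\rho(\theta+w\delta_x)\le\rho(\theta)+wg_\theta(x)+2Kw^2\qquad(w\in\mathbb R).$$
Every $v\in\ell_1(\mathcal X)$ is a countable convex combination of vectors $\pm|v|_1\delta_x$. This gives the right inequality in
$$0\le\rho(\theta+v)-\rho(\theta)-\langle v,g_\theta\rangle\le2K|v|_1^2 .$$
Applied to small positive and negative multiples of $v$, it identifies the directional derivative of $\rho$ as $\langle v,g_\theta\rangle$. The left inequality follows by convexity.

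Finally, for any $u$ and $v$,
$$\langle u,g_{\theta+v}-g_\theta\rangle\le\rho(\theta+v+u)-\rho(\theta+v)-\langle u,g_\theta\rangle\le2K|u+v|_1^2 .$$
Take $u=\pm|v|_1\delta_x$. $\square$

The next lemma is a centered form of the second-moment bound for uniformly stable algorithms [10]. We include a proof along the lines of [6].

**Lemma 5.3.** *Suppose that replacing one of $N$ sample points changes $\mathcal B(S)$ by at most $\eta$ in the supremum norm. Then, for independent samples $S$ and $S'$,*
$$\big\|\langle\theta_S-\theta_\mu,\ \mathcal B(S)-\mathcal B(S')\rangle\big\|_2\le5\eta .$$

**Proof.** Let $G(S,z)$ be $y(\mathcal B(S;x)-\mathcal B(S';x))$ minus its mean over $z\sim\mu$. The quantity to be bounded is $\frac1N\sum_iG(S,z_i)$.

Let $S^i$ be $S$ with $z_i$ replaced by a fresh point, and let $\xi_i$ be the mean of $G(S^i,z_i)$ over that point. Then $|\xi_i-G(S,z_i)|\le2\eta$. Writing $\mathbb E_j$ for the mean over $z_j$, we have $\mathbb E_i\xi_i=0$. Hence, for $i\ne j$,
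$$\mathbb E\xi_i\xi_j=\mathbb E(\xi_i-\mathbb E_j\xi_i)(\xi_j-\mathbb E_i\xi_j)\le4\eta^2.$$
For an independent test point $x$, Jensen's and the Efron–Stein inequalities give
$$\mathbb E\xi_i^2\le\mathbb E(\mathcal B(S;x)-\mathcal B(S';x))^2\le N\eta^2.$$
The norm in the lemma is thus at most $2\eta+\sqrt5\,\eta$. $\square$

**Theorem 5.4.** *Assume (1.1) and $L<\infty$. There is an algorithm on $N$ points such that, for all $\mu\in\mathcal P_{1/4}$,*
$$\mathbb EW\ge\Gamma-2\alpha,\qquad\mathrm{sd}(W)\lesssim\frac{L}{n\alpha}.$$

**Proof.** Let $p(\theta)=\inf\{t>0:\rho(\theta/t)\le1\}$. This gauge is sublinear, and
$$\|\theta\|_{\mathcal H}\le p(\theta)\le\frac{\|\theta\|_{\mathcal H}}{1-\alpha}.$$
In particular, $p$ is $2$-Lipschitz. When $p(\theta)>0$, put
$$\bar\theta=\frac{\theta}{p(\theta)},\qquad a_\theta=\frac{g_{\bar\theta}}{\langle\bar\theta,g_{\bar\theta}\rangle}.$$
Since $\rho(\bar\theta)=1$, the last denominator is at least $\rho(\bar\theta)-\rho(0)\ge1-\alpha$. If $\rho(\phi)\le1$, convexity gives $\langle\phi-\bar\theta,g_{\bar\theta}\rangle\le0$. Therefore
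$$\langle\phi,a_\theta\rangle\le p(\phi)\ \text{ for all }\phi,\qquad\langle\theta,a_\theta\rangle=p(\theta).\tag{5.3}$$

Let $\chi$ be $0$ below $1/8$, $1$ above $1/4$, and linear in between. Define
$$\mathcal B(S)=(1-\alpha)\,\chi(p(\theta_S))\,a_{\theta_S},$$
with $\mathcal B(S)=0$ when the cutoff vanishes. This predictor takes values in $[-1,1]$.

*Stability.* On the set $\{|\theta|_1\le1,\ p(\theta)\ge1/8\}$, the map $\theta\mapsto\bar\theta$ is bounded and Lipschitz with absolute constants. By Lemma 5.2, $\theta\mapsto a_\theta$ is $O(K)$-Lipschitz on that set, in the supremum norm. The factor $\chi\circ p$ is $16$-Lipschitz and vanishes on the rest of the unit ball. Replacing a sample point moves $\theta_S$ by at most $2/N$. Hence Lemma 5.3 applies with $\eta\lesssim K/N$.

*Variance.* Let $E=\{p(\theta_S)\ge1/4\}$. Some $h$ has $\langle\theta_\mu,h\rangle\ge3/8$, so Hoeffding's inequality gives $\mathbb P(E^c)\le e^{-N/128}$. Let $W'$ correspond to an independent sample $S'$. On $E$, (5.3) gives $\langle\theta_S,\mathcal B(S)-\mathcal B(S')\rangle\ge0$, and thus
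$$W'-W\le\langle\theta_S-\theta_\mu,\ \mathcal B(S)-\mathcal B(S')\rangle .$$
It follows that
$$\mathrm{var}(W)=\mathbb E(W'-W)_+^2\le25\eta^2+4e^{-N/128}\lesssim K^2/N^2 .$$

*Accuracy.* By (5.3),
$$\frac W{1-\alpha}\ge\|\theta_S\|_{\mathcal H}-\tfrac14\mathbf 1_{E^c}-2\|\theta_S-\theta_\mu\|_{\mathcal H}.$$
We have $\mathbb E\|\theta_S\|_{\mathcal H}\ge\Gamma$. By (5.1), $\mathbb EW\ge\Gamma-\alpha-O(\sqrt{d/N})$, which is at least $\Gamma-2\alpha$ when $C_*$ is large. $\square$

### 5.2. *Classes of finite VC dimension*

When no smooth potential is available, we average ERM over subsamples and then shrink the result toward an estimated target correlation. The target is chosen so that its sampling error nearly cancels the error made in measuring the correlation.

Fix $1\le m\le N$ and let $\sigma=C_0\sqrt{d/m}$. For a sample $R$ of size $m$, put
$$J(R)=\max_{h\in\mathcal H}\sum_{i=1}^my_ih(x_i).$$
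Let $h_R$ be a maximizer, chosen without regard to the order of $R$. From independent samples $S,S'$ of size $N$, form
$$f=\binom Nm^{-1}\sum_{R\subset S}h_R,\qquad\hat r=\binom Nm^{-1}\sum_{R\subset S'}\frac{J(R)}m,\qquad\hat c=\langle\theta_{S'},f\rangle,$$
where the sums run over subsamples of size $m$. Let $r=\mathbb E\hat r$ and $c=\langle\theta_\mu,f\rangle$. The number $r$ is deterministic, whereas $c$ depends on $S$. By (5.1) and the definition of $h_R$,
$$\Gamma\le r\le\Gamma+\sigma,\qquad0\le\Gamma-\langle\theta_\mu,h_R\rangle\le2\|\theta_R-\theta_\mu\|_{\mathcal H}.\tag{5.4}$$
Changing one point of $S'$ changes $\hat r$ and $\hat c$ by at most $2/N$. The bounded-difference inequality gives
$$\|\hat r-r\|_4+\|\hat c-c\|_4\lesssim N^{-1/2}.\tag{5.5}$$

**Lemma 5.5.** *The difference $\Delta=(\hat r-r)-(\hat c-c)$ satisfies*
$$\|\Delta\|_2\le\frac{2\sqrt m}N+\frac{4\sigma}{\sqrt N}.$$

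**Proof.** Let $R=(z_1,\dots,z_m)$ be i.i.d. and let $R^z=(z,z_2,\dots,z_m)$. Put $u(z)=\mathbb EJ(R^z)-\mathbb EJ(R)$ and $\bar f=\mathbb Eh_R$.

The first Hoeffding term of $\hat r$ is $(\mu_{S'}-\mu)u$. The kernel $J/m$ has differences at most $2/m$, and hence variance at most $1/m$. By (3.1), the sum of the remaining terms has $L_2$ norm at most $\sqrt m/N$.

Also by (3.1), $\mathrm{var}f(x)\le m/N$ for every $x$. Since $S$ and $S'$ are independent,
$$\|(\mu_{S'}-\mu)(y(f-\bar f))\|_2\le\sqrt m/N.$$
What remains of $\Delta$ is $(\mu_{S'}-\mu)\varphi$, where
$$\varphi(z)=u(z)-y\bar f(x)+r .$$
It therefore suffices to prove that $\|\varphi\|_{L_2(\mu)}\le4\sigma$.

Optimality of $h_R$ and $h_{R^z}$ gives
$$yh_R(x)-y_1h_R(x_1)\le J(R^z)-J(R)\le yh_{R^z}(x)-y_1h_{R^z}(x_1).$$
Take expectations over $R$. By symmetry, $\mathbb Ey_1h_R(x_1)=r$, so
$$0\le\varphi(z)\le\mathbb E\,yh_{R^z}(x)-y\bar f(x)+r-\mathbb E\langle\theta_\mu,h_{R^z}\rangle .$$
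Multiply by the bounded nonnegative function $\varphi$ and integrate over $z$. Using symmetry again,
$$\|\varphi\|^2_{L_2(\mu)}\le\mathbb E\,(\mu_R-\mu)(\varphi\,y\,h_R)+\mathbb E\,\varphi(z_1)\big(r-\langle\theta_\mu,h_R\rangle\big).$$
The first term is at most $\sigma\|\varphi\|_{L_2(\mu)}$, by (5.1) with $g=\varphi y$. The second is at most $3\sigma\|\varphi\|_{L_2(\mu)}$, by (5.4), (5.1) and Cauchy–Schwarz. $\square$

Set $\hat q=\hat r-4\sigma$ and $q=r-4\sigma$. Choose $0<q_0\le1$ and a nondecreasing function $\chi:\mathbb R\to[0,1]$ that vanishes below $q_0$. The algorithm outputs
$$\mathcal B(S,S')=\chi(\hat q)\,\frac{\hat q}{\max\{\hat c,\hat q\}}\,f\tag{5.6}$$
when $\hat q\geq q_0$, and $0$ otherwise. This predictor takes values in $[-1,1]$.

**Lemma 5.6.** *For every $\mu$, the algorithm (5.6) satisfies*
$$\|W-\chi(\hat q)\,q\|_2\lesssim\frac{\sqrt m}N+\frac\sigma{q_0\sqrt N}.$$

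**Proof.** The difference vanishes when $\hat q<q_0$. On the event $\hat q\ge q_0$, put $\kappa=1-\hat q/\max\{\hat c,\hat q\}$, and put $\kappa=0$ elsewhere. On that event $W=\chi(\hat q)(1-\kappa)c$. Since $(1-\kappa)\hat c=\min\{\hat c,\hat q\}$,
$$(1-\kappa)c=q+\Delta-(\hat q-\hat c)_++\kappa(\hat c-c).$$
Lemma 5.5 controls $\Delta$. We bound the last two terms.

First, $(\hat q-\hat c)_+\le|\Delta|+(q-c)_+$. Let $D$ be the average of $\|\theta_R-\theta_\mu\|_{\mathcal H}$ over the subsamples $R\subset S$, and let $Z=D-\mathbb ED$. We have $\mathbb ED\le\sigma$, and bounded differences give $\|Z\|_4\lesssim N^{-1/2}$. By (5.4),
$$q-c\le2D-3\sigma\le2Z-\sigma\le Z^2/\sigma .$$
Thus $\|(q-c)_+\|_2\lesssim1/(N\sigma)\le\sqrt m/N$.

Second, $c\le\Gamma\le q+4\sigma$, so
$$\kappa\le\frac{(\hat c-\hat q)_+}{q_0}\le\frac{4\sigma+|\hat c-c|+|\hat q-q|}{q_0}.$$
As $\sigma\ge N^{-1/2}$, (5.5) gives $\|\kappa\|_4\lesssim\sigma/q_0$. Hence $\|\kappa(\hat c-c)\|_2\lesssim\sigma/(q_0\sqrt N)$. $\square$

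### 5.3. *Choosing the parameters*

**Proof of the upper bound in Theorem 1.3.** Take
$$m=\Big\lceil\max\Big\{\frac{16C_0^2d}{\alpha^2},\sqrt{dn}\Big\}\Big\rceil,\qquad q_0=\tfrac14,\qquad\chi=\mathbf 1_{[1/4,\infty)}.$$
Then $4\sigma\le\alpha$, and $m\le N$ by (1.1). For $\mu\in\mathcal P_{1/4}$ we have $3/8\le\Gamma-\alpha\le q\le1$. By (5.5), $\mathbb P(\hat q<1/4)\lesssim N^{-2}$. Lemma 5.6 now gives
$$\|W-q\|_2\lesssim\frac{\sqrt m}n+\sqrt{\frac d{mn}}\lesssim\frac{\sqrt d}{n\alpha}+\frac{d^{1/4}}{n^{3/4}}.$$
This bounds $\mathrm{sd}(W)$. The right side is also $O(n^{-1/2})$, so $\mathbb EW\ge q-\alpha\ge\Gamma-2\alpha$ when $C_*$ is large. Use this algorithm or that of Theorem 5.4, whichever has the smaller bound, and apply Lemma 3.1(b). $\square$

**Proof of the upper bound in Theorem 1.5.** Let $\Lambda=\alpha\sqrt{n/d}$, so that $C_*\le\Lambda\le\sqrt n$. Take
$$m=\lceil N\Lambda^{-2/3}\rceil,\qquad q_0=\alpha\Lambda^{-1/3},\qquad\chi(t)=\frac{\log(t/q_0)}{\log(\alpha/q_0)}\quad(q_0\le t\le\alpha),$$
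with $\chi=0$ below $q_0$ and $\chi=1$ above $\alpha$. Then $\sigma\lesssim\alpha\Lambda^{-2/3}$, and the bound in Lemma 5.6 is $O(\Lambda^{-1/3}n^{-1/2})$.

With $\zeta=\hat q-q$, we claim that
$$|q|\,|\chi(\hat q)-\chi(q)|\le\frac{6|\zeta|}{\log\Lambda}+\frac{6\zeta^2}{q_0}.$$
Suppose first that $|\zeta|\le|q|/2$. If $q\le0$, the left side is zero. If $q>0$, use $|\log(\hat q/q)|\le2|\zeta|/q$. Suppose next that $|\zeta|>|q|/2$. The left side is then at most $2|\zeta|$, and it vanishes unless $3|\zeta|>q_0$. This proves the claim.

Since $q_0\sqrt n\ge\Lambda^{2/3}$, the claim, (5.5) and Lemma 5.6 yield
$$\|W-\chi(q)q\|_2\lesssim\frac1{\sqrt n\,\log\Lambda}.$$
The number $\chi(q)q$ is deterministic and is at least $q-\alpha\ge\Gamma-4\sigma-\alpha$. Hence $\mathbb EW\ge\Gamma-2\alpha$ when $C_*$ is large. Lemma 3.1(b) completes the proof. $\square$

## 6. Summary and Open Problems

In the range (1.1), the best worst-case Expected-Error Stability over all distributions is $1/n$ divided by a logarithm. When the best error is at most $1/4$, polynomially faster rates become possible. At fixed accuracy, and for VC classes with $L\ge2$, the exponent is $3/2$ if the class is learnable online and $5/4$ otherwise.

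The two sides of Theorem 1.3 match up to absolute constants for halfspaces, for classes of bounded VC dimension, and whenever $n\ge(L/\alpha)^4$. In general they can differ by a factor of order $d^{1/4}$. Theorem 4.4 uses more information than $d$ and $L$, namely the set of all pairs $(k,T)$ for which a tree exists. Does this set determine $\beta^*(n,\alpha,\mathcal P_{1/4})$ up to a constant throughout (1.1)?

The lower bounds cover proper and $\pm1$-valued algorithms, but the upper bounds use averaged and shrunken predictors and carry no guarantee of computational efficiency. The optimal rate for algorithms with values in $\mathcal H$ is not settled here.

Finally, we have studied only one of the two terms in [19, Theorem 3.6]. A small $\beta_{\exp}$ does not by itself concentrate the generalization gap, and it remains to determine which pairs $(\beta_{\exp},\beta_{\rm emp})$ an accurate algorithm can attain.
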